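# Near-Optimal Active Learning with Bulk Discounts and Few Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of identifying one of $n$ hypotheses when queries are bought in batches. For queries bought one at a time, the best polynomial-time approximation factor is $\Theta(\log n)$. Existing guarantees for batches stay logarithmic however large the bulk discount is. With a fixed number of rounds they become polynomial in $n$. We give tight answers in both settings. If a batch of $j$ queries costs $j^a$, with $0<a\le1$, the expected cost can be approximated within $O(\log^a n)$. The algorithm extends to any sum of a constant number of concave functions of query weights. If only $r$ batches are allowed, we approximate the best $r$-round learner within $O(r\log n)$, in expectation or in the worst case, with no extra round and no chance of misidentification. Both factors are matched by NP-hardness up to constants, the second for every fixed $r$.

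## 1 Introduction

Pool-based active learning is commonly modeled as a search problem. We are given a set $\mathcal H$ of $n\ge2$ hypotheses, a positive prior $p$ on $\mathcal H$, and a set $Q$ of $m$ queries. Query $q$ has answer $q(h)$ under hypothesis $h$, and any two hypotheses differ on some query. The hypotheses consistent with the answers seen so far form the current *cell*.

A *policy* $\pi$ repeatedly asks a batch $B\subseteq Q$, receives all its answers at once, and ends with a singleton cell. It is therefore a decision tree with batches at its internal nodes. Given a batch cost $f$, let $\mathrm{cost}_\pi(h)$ be the total cost of the batches asked when $h$ is true.

We address two problems. The first is the Bayesian optimization version of *buy-in-bulk* active learning [22]:

$$\text{Problem 1:}\qquad \min_\pi\ \mathbb E_{h\sim p}\,\mathrm{cost}_\pi(h),$$

where $f$ offers discounts in the following sense.

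**Definition 1.** A *discounted cost of rank $k$* is a function $f(B)=\sum_{i=1}^k\psi_i(w_i(B))$. Here $w_i(B)=\sum_{q\in B}w_i(q)$ with $w_i\ge0$, and each $\psi_i$ is nondecreasing and concave with $\psi_i(0)=0$. A jump at $0$, which is a setup fee, is allowed.

These are the low-rank costs studied in [15]. They are monotone and subadditive.

The second problem has an additive cost $f=w$ with positive weights, and a hard limit on the number of batches:

$$\text{Problem 2:}\qquad \min\{\,\mathbb E_{h\sim p}\,\mathrm{cost}_\pi(h)\ \mid\ \pi\text{ asks at most }r\text{ batches on every }h\,\}.$$

Its worst-case version has $\max_h$ in place of the expectation.

Both problems have simple practical instances.

**Annotation.** Recruiting and instructing an annotator is paid for once per batch, and later labels come faster than earlier ones. With $k$ kinds of annotator, each having its own price curve, the cost has rank $k$.

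**Experiments with a deadline.** Assays can run in parallel, but each run may take weeks. A deadline then fixes a small $r$, and the goal is to use few assays.

Two questions arise. Does a bulk discount allow a sublogarithmic factor for Problem 1? Can Problem 2 be approximated within a subpolynomial factor, even for $r=2$? To our knowledge both were open, and we answer both affirmatively.

Let $\omega_i$ be the smallest positive weight in $w_i$, and set

$$L=\lceil\log_2n\rceil+1,\qquad \kappa=\max_i\ \sup_{x\ge\omega_i}\frac{\psi_i(Lx)}{\psi_i(x)}\le L .$$

Thus $\kappa$ is the price of making a batch $L$ times larger. Our results are as follows.

| Setting | Approximation factor | NP-hardness |
|---|---|---|
| Problem 1, constant rank | $O(\kappa)$ | |
| Problem 1, $j$ queries cost $j^a$ | $O(\log^a n)$ | $\Omega(\log^a n)$ |
| Problem 1, $j$ queries cost $\log(1+j)$ | $O(\log\log n)$ | |
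| Problem 2, expected cost | $O(r\log n)$ | $\Omega(\log n)$ |
| Problem 2, worst-case cost | $O(\min\{r,\log n\}\log n)$ | $\Omega(\log n)$ |

## 2 Background & Existing Algorithms

An algorithm has approximation factor $\rho$ if it returns a feasible policy with objective at most $\rho\cdot\mathrm{OPT}$. The functions $\psi_i$ are given by evaluation oracles. We drop terms of $f$ that are identically zero. We also assume $f(\{q\})>0$ for all $q$, since free queries can be asked at the start and each resulting cell solved separately.

**Sequential algorithms.** With additive costs and no limit on rounds, we have the optimal decision tree problem. Greedy rules give logarithmic factors [7, 12], and $O(\log n)$ is achievable for arbitrary priors and costs [13]. This is tight [4, 16], although the uniform prior with unit costs is easier [17]. A batch can be viewed as one test with many outcomes. That view creates exponentially many tests, and the resulting guarantee does not improve with the discount.

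**Batch algorithms.** Chen and Krause [5] compare greedy batches of a fixed size with the best policy using that size. Their guarantee keeps the batch size and loses logarithmic factors in the number of rounds, where no discount applies. Yang and Carbonell [22] study sublinear batch costs and the trade-off between labels and rounds. They bound label complexity through the disagreement coefficient, and do not approximate the best policy for a given instance.

**Limited adaptivity.** Agarwal, Assadi and Khanna [1] and Ghuge, Gupta and Nagarajan [10] compare $r$-round policies with the fully sequential optimum. For decision trees, [10] obtains a factor of roughly $n^{1/r}$, with rounds that may stop partway or with a small failure probability. That loss is unavoidable against the sequential benchmark, as binary search shows. The comparison leaves open how well the best $r$-round policy can be approximated. The case $r=1$ is the test cover problem, whose factor is $\Theta(\log n)$ [8].

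Besides elementary properties of entropy, our proofs use two known results.

**Lemma 1** ([6, 9]). *The greedy algorithm approximates weighted set cover on $N$ elements within $1+\ln N$. Approximating unweighted set cover within $\frac12\ln N$ is NP-hard.*

**Lemma 2** ([11]). *Let $P$ be a polytope of polynomial dimension, defined by rational inequalities that each have polynomial bit length. If every point queried by the ellipsoid method is answered with a violated inequality of $P$, then after polynomially many steps the method correctly concludes that $P$ is empty.*

## 3 An Improved Algorithm for Discounted Costs

The main idea is to spend the logarithmic loss on the *size* of each batch, where it is discounted. The hypothesis has at most $\log_2n$ bits of entropy. Hence a greedy batch that is $O(L)$ times larger than the optimal one leaves little uncertainty about the optimal batch's answers, even though that batch is unknown. This lets us keep pace with the optimal policy round by round.

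It remains to choose the size and composition of each batch. We reduce these choices to a small family of linear costs and search that family exhaustively. We call the result the *saturating batch algorithm* (SBA).

### 3.1 Linear surrogates

We first replace $f$ by an enumerable family of linear costs built on a geometric grid. This device comes from low-rank concave optimization [15, 18]. The version below also tracks the discount on oversized batches.

Fix a unit $\delta>0$. A *type* is a vector $j$ of $k$ positive integers, and $|j|=\sum_ij_i$. The type of a batch $B$ is given by $j_i=\lfloor\psi_i(w_i(B))/\delta\rfloor+1$, so that

$$|j|\,\delta\le f(B)+k\delta. \tag{1}$$

Given a type $j$, consider the grid points $\omega_i,2\omega_i,4\omega_i,\dots$ that are at most $w_i(Q)$. Let $z_i$ be the largest one with $\psi_i(z_i)\le j_i\delta$, and let $z_i=0$ if there is none. Define

$$\ell_j(q)=\sum_{i=1}^k\frac{j_i}{|j|}\cdot\frac{w_i(q)}{2z_i},$$

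with $0/0=0$ and $x/0=\infty$ for $x>0$. These weights are positive, and we extend them additively to batches.

**Lemma 3.** *(a) If $B$ has type $j$, then $\ell_j(B)\le1$. (b) If $\ell_j(A)\le\lambda L$, then $f(A)\le(1+2\lambda)\,\kappa\,|j|\,\delta$.*

*Proof.* (a) Suppose $w_i(B)>0$, and let $x$ be the largest grid point not exceeding $w_i(B)$. Then $\psi_i(x)\le j_i\delta$, so $z_i\ge x>w_i(B)/2$. Hence the $i$-th term of $\ell_j(B)$ is at most $j_i/|j|$. The same holds trivially if $w_i(B)=0$.

(b) If $z_i=0$, then $w_i(A)=0$ and term $i$ costs nothing. Otherwise put $x_i=\max\{z_i,w_i(A)/L\}\ge\omega_i$. Monotonicity, the definition of $\kappa$, and concavity give

$$\psi_i(w_i(A))\le\psi_i(Lx_i)\le\kappa\,\psi_i(x_i)\le\kappa\,\psi_i(z_i)\frac{x_i}{z_i}\le\kappa\, j_i\delta\Big(1+\frac{w_i(A)}{Lz_i}\Big).$$

The sum over $i$ is at most $\kappa|j|\delta\,(1+2\ell_j(A)/L)$. ∎

### 3.2 Saturating batches

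Let $V$ be a cell, and draw $h$ from $p$ conditioned on $V$. We identify queries and batches with their random answers, and write $H_V$ for entropy in bits.

Given positive weights $\ell$ and a number $M>0$, call $q$ *eligible* if $\ell(q)\le1$. Start with $A=\emptyset$. While $\ell(A)<M$ and some eligible query has $H_V(q\mid A)>0$, add an eligible query maximizing $H_V(q\mid A)/\ell(q)$. Denote the result by $S(V,\ell,M)$.

**Lemma 4.** *The batch $A=S(V,\ell,M)$ satisfies $\ell(A)<M+1$. For every batch $B$ with $\ell(B)\le1$,*

$$H_V(B\mid A)\le H_V(A)/M .$$

*Proof.* The first claim follows from the stopping rule. Let $\theta$ be the largest value of $H_V(q\mid A)/\ell(q)$ over eligible $q$ at termination, or $0$ if no query is eligible. Every query of $B$ is eligible, so

$$H_V(B\mid A)\le\sum_{q\in B}H_V(q\mid A)\le\theta .$$

If $\theta=0$ we are done. Otherwise $\ell(A)\ge M$. Conditioning reduces entropy, so each selected query had ratio at least $\theta$ when it was selected. The chain rule gives $H_V(A)\ge\theta\,\ell(A)\ge\theta M$. ∎

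Now let $\pi$ be any finite decision tree of batches. Suppose each internal node $\nu$ has a batch $B_\nu$ and positive weights $\ell_\nu$ with $\ell_\nu(B_\nu)\le1$. The *simulator* of $\pi$ keeps a cell $V$ and a node $\nu$, initially the root. It repeats two steps.

1. Ask $S(V,\ell_\nu,M)$ and update $V$.
2. Guess the most probable answer vector of $B_\nu$ given the new cell, and move to the corresponding child of $\nu$.

It stops at a leaf, or when the guessed child does not exist. The simulator is used only in the analysis.

**Lemma 5.** *Start the simulator in any cell $V_0$, with $h$ drawn from $p$ conditioned on $V_0$. The probability that some guess is wrong is at most $(\log_2n)/M$, whatever the depth of $\pi$.*

*Proof.* If the mode of a random variable has probability $x$, then $1-x\le\log_2(1/x)$, and this is at most its entropy.

Condition on the history before a step. It determines $V$, $\nu$ and the batch $A$ to be asked, and $h$ is then distributed as $p$ conditioned on $V$. By Lemma 4, the guess in this step is wrong with probability at most $H_V(B_\nu\mid A)\le H_V(A)/M$.

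By the chain rule, the expected sum of $H_V(A)$ over all steps is the entropy of the whole transcript. The transcript is a function of $h$, so its entropy is at most $\log_2n$. A union bound finishes the proof. ∎

### 3.3 Searching over types

To make the search polynomial, we need a near-optimal policy with few batches. We obtain one by merging cheap batches along heavy paths [21].

**Lemma 6.** *For every policy $\pi$ and every $C>0$, there is a policy $\pi'$ with the following property. On every $h$ with $\mathrm{cost}_\pi(h)\le C$, it asks at most $4L$ batches, of total cost at most $4C$.*

*Proof.* Put $\Delta=C/L$. At each internal node of $\pi$, designate as *heavy* one child whose cell has the most hypotheses. The policy $\pi'$ walks down $\pi$ to a leaf, taking two kinds of step from the current node $\nu_1$.

If $f(B_{\nu_1})>\Delta$, it takes a *large step*: it asks $B_{\nu_1}$ and moves to the correct child.

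Otherwise it takes a *small step*. Let $\nu_1,\nu_2,\dots$ follow heavy children. Let $s$ be maximal such that $\nu_1,\dots,\nu_s$ are internal and their costs sum to at most $\Delta$. The policy asks the union of their batches, which costs at most $\Delta$. It uses the answers to follow $\pi$ to the first node outside $\{\nu_1,\dots,\nu_s\}$.

Fix $h$ with $\mathrm{cost}_\pi(h)\le C$. There are at most $L$ large steps, and they cost at most $C$ in total. A small step ends in one of three ways.

- It ends at a child that is not heavy. The cell of $\pi$ then at least halves, so this happens at most $\log_2n$ times.
- It ends at $\nu_{s+1}$, which is a leaf. This happens at most once.
- It ends at $\nu_{s+1}$, which is internal. Then $\nu_1,\dots,\nu_{s+1}$ lie on the path of $h$, and their costs sum to more than $\Delta$. Each node occurs in at most two such sums, so this happens at most $2C/\Delta=2L$ times.

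Hence there are at most $3L$ small steps, of total cost at most $3C$. ∎

We now define one *phase* of SBA, with starting cell $V_0$ and budget $C$. Set $\delta=C/(kL)$ and write $S(V,j)=S(V,\ell_j,4L)$. For a cell $V$ and an integer $U\ge0$, define

$$\mathrm{val}(V,U)=\max\Big\{\max_{h\in V}p(h),\ \ \max_{j:\,|j|\le U}\ \sum_{V'}\mathrm{val}(V',U-|j|)\Big\}, \tag{2}$$

where $V'$ ranges over the cells into which $S(V,j)$ divides $V$.

Consider the strategies that adaptively choose types of total size at most $U$, ask the corresponding batches, and finally name a hypothesis. By induction on $U$, the quantity $\mathrm{val}(V,U)$ is the largest prior mass in $V$ that such a strategy names correctly.

The phase has two parts.

1. **Search.** Follow a strategy attaining $\mathrm{val}(V_0,8kL)$. Let $W$ be the final cell and $g\in W$ the named hypothesis.
2. **Verify.** Say that $q$ covers $h'\in W\setminus\{g\}$ if $q(h')\ne q(g)$. For each type with $|j|\le2kL$, run greedy set cover with weights $\ell_j$, omitting queries of infinite weight. If some run returns a cover of weight at most $L$, ask one such cover.

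**Lemma 7.** *A phase costs at most $94\kappa C$ on every hypothesis, and is computable in time $n^{O(k)}$ times a polynomial in the input size. Let $\pi^*$ be any policy, and let $\alpha=\Pr[\mathrm{cost}_{\pi^*}(h)>C\mid h\in V_0]$. Given $h\in V_0$, the phase fails to reach a singleton with probability at most $\frac14+2\alpha$.*

*Proof.* *Cost.* A search batch of type $j$ has $\ell_j$-weight below $4L+1\le5L$. By Lemma 3(b) it costs at most $11\kappa|j|\delta$. The search therefore costs at most $11\kappa\cdot8kL\delta=88\kappa C$. The verification costs at most $3\kappa\cdot2kL\delta=6\kappa C$.

*Time.* A recursive call in (2) is determined by the sequence of types leading to it and any one hypothesis in its cell. Concatenating those types gives a sequence of positive integers with sum at most $8kL$. There are $2^{8kL}\le(4n)^{8k}$ such sequences. The same number bounds the types tried in verification.

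*Failure probability.* Call $h$ *good* if $\mathrm{cost}_{\pi^*}(h)\le C$. Let $\pi'$ be obtained from $\pi^*$ by Lemma 6. By (1), the sizes of the types along the path of a good hypothesis in $\pi'$ sum to at most

$$4C/\delta+4Lk=8kL .$$

Give each node of $\pi'$ the weights $\ell_j$ of its own type, as Lemma 3(a) permits. Run the simulator with $M=4L$, and stop it before the total size would exceed $8kL$. If it reaches a leaf, name that leaf's hypothesis. Otherwise name any hypothesis.

This is one of the strategies optimized in (2). It is correct whenever $h$ is good and no guess is wrong. By Lemma 5, the search therefore has $g\ne h$ with probability at most $\alpha+\frac14$.

Now suppose that $g=h$ and that $h$ is good. Let $T$ be the union of the batches that $\pi^*$ asks on $h$. Then $T$ separates $h$ from every other hypothesis, and $f(T)\le C$ by subadditivity. Its type satisfies $|j|\le kL+k\le2kL$ by (1), and $\ell_j(T)\le1$ by Lemma 3(a). By Lemma 1, greedy finds a cover of weight at most $1+\ln n\le L$. Hence a cover is asked, and the cell becomes $\{h\}$.

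The total failure probability is at most $(\alpha+\frac14)+\alpha$. ∎

### 3.4 The guarantee

Let $C_0=\min_qf(\{q\})$ and $C_s=2^sC_0$. Let $J\ge0$ be the first index with $C_J\ge f(Q)$. SBA runs phases with budgets $C_0,\dots,C_{J-1}$, each starting from the cell left by the previous one, and stops when the cell is a singleton. If it reaches phase $J$, it asks all of $Q$. The analysis of this doubling scheme follows the standard minimum-latency argument [2, 14].

**Theorem 8.** *SBA approximates Problem 1 within $O(\kappa)$, where the hidden constant is absolute. Its running time is $n^{O(k)}$ times a polynomial in the input size. In particular, for $f(B)=|B|^a$ it is a polynomial-time $O(\log^an)$-approximation.*

*Proof.* Let $X=\mathrm{cost}_{\pi^*}(h)$ for an optimal policy $\pi^*$, and let $v_s=\Pr[X>C_s]$. Let $u_s$ be the probability that SBA enters phase $s$, so that $u_0=1$. Summing Lemma 7 over the cells that enter phase $s<J$, weighted by their prior mass, gives

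$$u_{s+1}\le u_s/4+2v_s .$$

Since $X\ge C_0$, we have $\sum_{s:\,C_s<X}C_s\le2X-C_0$. Taking expectations gives $\sum_sC_sv_s\le2\,\mathrm{OPT}-C_0$. Hence $Z=\sum_{s=0}^JC_su_s$ satisfies

$$Z\le C_0+\sum_{s<J}2C_s\,(u_s/4+2v_s)\le Z/2+8\,\mathrm{OPT},$$

and so $Z\le16\,\mathrm{OPT}$. Phase $J$ costs at most $C_J$, so the expected cost is at most $94\kappa Z\le1504\,\kappa\,\mathrm{OPT}$.

There are polynomially many phases, each computed for at most $n$ cells. For $f(B)=|B|^a$ we have $k=1$ and $\kappa=L^a$. ∎

We have written the greedy rule with exact entropies. A nonzero conditional entropy is at least $\min_hp(h)$, so polynomial precision suffices to find a query whose ratio is at least half the maximum. This loses a factor of $2$ in Lemma 4. Doubling $M$ restores the bound and changes only the constant.

The use of an entropy budget in Lemma 4 is related to the pinning and correlation rounding arguments of [19, 20]. What matters here is Lemma 5: a single budget of $\log_2n$ bits pays for the errors of all rounds together. It also gives a guarantee for the usual greedy information-gain rule, complementing [5].

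**Corollary 9.** *Suppose some learner names the true hypothesis with probability $\beta$ after $r$ batches of size at most $b$. Let $\epsilon>0$. After $r$ greedy information-gain batches of size $b\lceil(\log_2n)/\epsilon\rceil$, the most probable hypothesis is correct with probability at least $\beta-\epsilon$.*

*Proof.* By averaging, we may take the learner to be deterministic. Apply Lemma 5 with $\ell_\nu\equiv1/b$ and $M=\lceil(\log_2n)/\epsilon\rceil$. The simulator's batches do not depend on $\nu$, and they are the greedy batches with uninformative queries omitted. Its prediction is thus a function of the greedy transcript. The most probable hypothesis is the best such function. ∎

## 4 An Improved Algorithm for Few Rounds

SBA recovers from a wrong guess by spending more rounds, which Problem 2 forbids. We use a linear program instead. The difficulty is to express that a batch may depend only on earlier answers.

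Let $y_{g,t,q}\in[0,1]$ represent the event that $q$ is asked in round $t$ when $g$ is true. Write

$$y_{g,t}(D)=\sum_{q\in D}y_{g,t,q},\qquad Y_{g,t}=\sum_qw(q)\,y_{g,t,q}.$$

The objective is $\sum_gp(g)\sum_tY_{g,t}$ for expected cost, and $\max_g\sum_tY_{g,t}$ for worst-case cost.

A *chain* is a sequence $\sigma=(g_1,\dots,g_r,h,h')$ of hypotheses with $h\ne h'$. Other repetitions are allowed. For $0\le t\le r$, let $R_t=\{g_{t+1},\dots,g_r,h,h'\}$, and let $D_t(\sigma)$ be the set of queries that are not constant on $R_t$. For every chain we impose

$$\sum_{t=1}^ry_{g_t,t}\big(D_t(\sigma)\big)\ge1. \tag{3}$$

**Lemma 10.** *The indicator vector of every $r$-round policy satisfies (3).*

*Proof.* Pad the policy with empty batches to exactly $r$ rounds. The left side of (3) is a nonnegative integer, so suppose it is zero. We show by induction that $R_t$ lies in a single cell after round $t$.

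This is clear for $t=0$. Suppose $R_{t-1}$ lies in a single cell after round $t-1$. It contains $g_t$, so that cell receives the round-$t$ batch of $g_t$. This batch avoids $D_t(\sigma)$, so it does not divide $R_t\subseteq R_{t-1}$.

Thus $R_r=\{h,h'\}$ lies in one final cell, which is a contradiction. ∎

Given any point $y$ of the unit cube, we round it as follows. Put $K=\lceil(r+2)\ln(2n)\rceil$.

1. Independently for each pair $(g,t)$, draw a batch $B_{g,t}$ by including each $q$ independently with probability $\min\{1,Ky_{g,t,q}\}$. Redraw it until $w(B_{g,t})\le2KY_{g,t}$.
2. Build the following tree. In round $t\le r$, if the cell $V$ is not a singleton, choose $g\in V$ minimizing $Y_{g,t}$ and ask $B_{g,t}$.

**Lemma 11.** *On every hypothesis $h$, this tree costs at most $2K\sum_tY_{h,t}$. With probability at least $3/4$, either all its leaves are singletons, or it yields in polynomial time a chain for which $y$ violates (3).*

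*Proof.* The true hypothesis lies in the current cell. The chosen $g$ therefore has $Y_{g,t}\le Y_{h,t}$, which gives the cost bound.

Call a chain *missed* if $B_{g_t,t}\cap D_t(\sigma)=\emptyset$ for all $t=1,\dots,r$. By Markov's inequality, each draw in step 1 is accepted with probability at least $1/2$. Hence, for any set $D$ of queries,

$$\Pr[B_{g,t}\cap D=\emptyset]\le2\exp\big(-K\,y_{g,t}(D)\big).$$

Batches of different rounds are independent, so a chain satisfying (3) is missed with probability at most $2^re^{-K}$. There are at most $n^{r+2}$ chains, and $n^{r+2}2^re^{-K}\le1/4$. With probability at least $3/4$, therefore, every missed chain violates (3).

Suppose some leaf contains two hypotheses $h\ne h'$. Let $g_1,\dots,g_r$ be the hypotheses chosen in step 2 along its path. The cells along this path are nested, so $g_{t+1},\dots,g_r,h,h'$ all lie in the cell reached after round $t$. They therefore agree on every query of $B_{g_t,t}$. Thus $(g_1,\dots,g_r,h,h')$ is a missed chain. ∎

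Lemma 11 does not require $y$ to be feasible. We can therefore use the rounding in place of a separation oracle, as in the round-or-cut method [3].

**Theorem 12.** *Both versions of Problem 2 can be approximated within $4\lceil(r+2)\ln(2n)\rceil$ by an algorithm whose expected running time is polynomial in the input size and $r$. The output always uses at most $r$ rounds, identifies every hypothesis, and meets this bound. The worst-case version also admits the factor $O(\log^2n)$ for every $r$.*

*Proof.* Let $\omega=\min_qw(q)$. For $\tau=\omega,2\omega,4\omega,\dots$, run the ellipsoid method on the polytope of points in the unit cube that satisfy (3) and have objective at most $\tau$.

At a queried point, first check the cube and objective constraints. If they hold, repeat the rounding until it produces a complete policy or a violated inequality (3). By Lemma 11 this takes at most $4/3$ attempts in expectation. A violated inequality is returned to the ellipsoid method. A complete policy is output, and its objective is at most $2K\tau$.

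If no policy is found for $\tau$, then the polytope is empty by Lemma 2, and so $\mathrm{OPT}>\tau$ by Lemma 10. Since $\mathrm{OPT}\ge\omega$, the algorithm stops with $\tau<2\,\mathrm{OPT}$. This gives the factor $4K$.

For the last claim we may assume $r>4L$. Lemma 6 with $C=\mathrm{OPT}$ gives a $4L$-round policy of worst-case cost at most $4\,\mathrm{OPT}$. Running the algorithm with $4L$ rounds then gives the factor $O(L^2)$. ∎

## 5 Matching Hardness

The lower bounds adapt the set cover reductions for sequential decision trees [4, 16]. The only additional observations are that two batches suffice and that $x^a$ is subadditive.

**Theorem 13.** *Fix $0<a\le1$. Approximating Problem 1 with $f(B)=|B|^a$ within $\frac1{16}(\ln n)^a$ is NP-hard. For every $r\ge2$, approximating either version of Problem 2 within $\frac1{16}\ln n$ is NP-hard. Both statements hold with binary answers and unit weights.*

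*Proof.* For Problem 2, read $a=1$ below. Take $d=\lceil\log_2N\rceil$ disjoint copies of a set cover instance on $N\ge2$ elements. Let $s\ge d$ be the optimum of the combined instance.

The hypotheses are its $dN$ elements and one further hypothesis $h_0$. Thus $n=dN+1\le N^2$. The prior gives $h_0$ mass $1/2$ and is uniform on the rest.

For each set $S$, include the membership query for $S$. Give the elements of $S$ distinct $d$-bit names. For each bit position, also include the membership query for the elements of $S$ whose bit is $1$. The hypothesis $h_0$ answers $0$ to every query.

A two-round policy first asks an optimal cover. If all answers are $0$, the hypothesis is $h_0$. Otherwise the policy asks the $d$ bit queries of a set that answered $1$. It costs at most $s^a+d^a\le2s^a$ on every hypothesis.

Conversely, suppose a policy asks $t$ queries in total on $h_0$. These queries must cover all elements, and replacing each by its parent set gives a cover of size at most $t$. By subadditivity the policy costs at least $t^a$ on $h_0$, so its objective is at least $t^a/2$.

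A $\rho$-approximate policy therefore yields a cover of size at most $(4\rho)^{1/a}s$. The copy that uses the fewest sets is covered within the same factor. For $\rho=\frac1{16}(\ln n)^a$, this factor is at most $\frac14\ln n\le\frac12\ln N$. Lemma 1 completes the proof. ∎

Together with the known test cover bound for $r=1$, this shows that Theorem 12 is tight up to a constant for each fixed $r$. For randomized algorithms, the lower bounds hold assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

## 6 Conclusions

We determined the approximability of two basic forms of batched active learning up to constants. With batch cost $|B|^a$, the factor for expected cost is $\Theta(\log^an)$. With any fixed number of rounds, the factor against the best policy with that many rounds is $\Theta(\log n)$. In both cases the logarithmic loss can be placed in the sizes of the batches.

Several questions remain. We do not know whether the dependence on $r$ in Theorem 12 is necessary when $r$ grows with $n$. Theorem 8 covers expected cost only, and its worst-case analogue is open. Finally, the constant and the running-time exponent of SBA are large, so a simple rule for choosing batch sizes with the same guarantee would be useful.

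## References

1. A. Agarwal, S. Assadi, S. Khanna. Stochastic submodular cover with limited adaptivity. *SODA*, 2019.
2. A. Blum, P. Chalasani, D. Coppersmith, W. Pulleyblank, P. Raghavan, M. Sudan. The minimum latency problem. *STOC*, 1994.
3. R. Carr, L. Fleischer, V. Leung, C. Phillips. Strengthening integrality gaps for capacitated network design and covering problems. *SODA*, 2000.
4. V. Chakaravarthy, V. Pandit, S. Roy, P. Awasthi, M. Mohania. Decision trees for entity identification: approximation algorithms and hardness results. *PODS*, 2007.
5. Y. Chen, A. Krause. Near-optimal batch mode active learning and adaptive submodular optimization. *ICML*, 2013.
6. V. Chvátal. A greedy heuristic for the set-covering problem. *Math. Oper. Res.*, 1979.
7. S. Dasgupta. Analysis of a greedy active learning strategy. *NIPS*, 2004.
8. K. De Bontridder et al. Approximation algorithms for the test cover problem. *Math. Program.*, 2003.
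9. I. Dinur, D. Steurer. Analytical approach to parallel repetition. *STOC*, 2014.
10. R. Ghuge, A. Gupta, V. Nagarajan. The power of adaptivity for stochastic submodular cover. *ICML*, 2021.
11. M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
12. A. Guillory, J. Bilmes. Average-case active learning with costs. *ALT*, 2009.
13. A. Gupta, V. Nagarajan, R. Ravi. Approximation algorithms for optimal decision trees and adaptive TSP problems. *Math. Oper. Res.*, 2017.
14. S. Im, V. Nagarajan, R. van der Zwaan. Minimum latency submodular cover. *ACM Trans. Algorithms*, 2016.
15. R. Iyer, J. Bilmes. Near optimal algorithms for hard submodular programs with discounted cooperative costs. *AISTATS*, 2019.
16. E. Laber, L. Nogueira. On the hardness of the minimum height decision tree problem. *Discrete Appl. Math.*, 2004.
17. R. Li, P. Liang, S. Mussmann. A tight analysis of greedy yields subexponential time approximation for uniform decision tree. *SODA*, 2020.
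18. S. Mittal, A. Schulz. An FPTAS for optimizing a class of low-rank functions over a polytope. *Math. Program.*, 2013.
19. A. Montanari. Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.*, 2008.
20. P. Raghavendra, N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.
21. D. Sleator, R. Tarjan. A data structure for dynamic trees. *J. Comput. Syst. Sci.*, 1983.
22. L. Yang, J. Carbonell. Buy-in-bulk active learning. *NIPS*, 2013.
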